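# A Cube-Root Barrier for Uzawa-Type Iteration Methods on Three-Dimensional Vortex Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uzawa-type methods and the usual block preconditioners for the Oseen problem are built from convection–diffusion, Poisson and Stokes solves. We bound their cost from below for a prescribed three-dimensional flow on any bounded Lipschitz domain. Let $K=\min\{\Delta t,\nu^{-1/3}\}$, where $\Delta t\le\infty$ is the time step and the viscosity $\nu$ is at least a fixed power of $1/K$. For suitable right-hand sides, every such method with coefficients and operator norms polynomially bounded in $K$ stagnates for $cK/\log K$ operations. In rotation form this holds for every nonzero analytic vorticity. In convective form it holds for analytic columnar vortices and swirl-free vortex rings with a convex closed streamline. If the flow has a rigidly rotating core, $cK$ solves with preassigned parameters are needed, with no bound on the coefficients. In rotation form the order $K$ is attained by the UPSS method when $\Delta t\le\nu^{-1/3}$, and otherwise by a shifted Stokes iteration for uniform rotation in a periodic cube. The results concern the differential problem and the fine-mesh limit of preconditioned GMRES.

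**AMS subject classifications:** 65F08, 65F10, 65N22, 76U05

**Key words:** Saddle-point problems, Uzawa method, shift-splitting, Oseen equations, Taylor column, lower bound.

## 1. Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain. We study the non-Hermitian saddle-point problem

$$\mathcal Av:=\begin{pmatrix}A&B\\-B^*&0\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}=:b,\tag{1.1}$$

in which $u=0$ on $\partial\Omega$, $g$ has mean zero, $B=\nabla$, $-B^*=\operatorname{div}$, and

$$A=H+S,\qquad H=\sigma-\nu\Delta,\qquad Su=(w\cdot\nabla)u+\omega\times u.$$

Here $0<\nu\le1$, $0\le\sigma=1/\Delta t\le1$, and $w,\omega$ are fixed bounded real fields with $\operatorname{div}w=0$. The cases $\omega=0$ and $w=0$ are the convective and rotation forms of the linearized Navier–Stokes equations. The problem is steady if $\sigma=0$; see [2] for background.

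Dou, Yang and Wu [7] combined the Uzawa method with the shift-splitting of Bai, Yin and Su [1]. Their UPSS method reads

$$\begin{cases}u_{k+1}=u_k+2(\alpha P+A)^{-1}(f-Au_k-Bp_k),\\ p_{k+1}=p_k+\tau Q^{-1}(B^*u_{k+1}+g),\end{cases}\tag{1.2}$$

with Hermitian positive definite $P$ and $Q$. Its convergence condition does not involve $S$. In their experiments, however, the iteration counts grow with the convection, and they leave the choice of parameters open.

The same difficulty affects the block preconditioner of Elman and Silvester [9] and the Stokes preconditioner of Golub and Wathen [13]. Elman's BFBt preconditioner [8] removes it for constant winds with periodic boundary conditions. For recirculating flows, both BFBt and the pressure convection–diffusion (PCD) preconditioner [10, 16] deteriorate as $\nu\to0$. Recent GMRES bounds [5] assume a small skew-Hermitian part. Iteration counts nearly independent of $\nu$ are obtained by augmented Lagrangian methods [4, 11], at the price of a much harder coupled subproblem.

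It is therefore natural to ask whether better parameters, boundary conditions or combinations of the simple solves could remove the dependence on $\nu$. Oracle lower bounds such as [6, 20] use specially constructed matrices, so they do not decide this for a given flow.

In this work we give a negative answer for large classes of three-dimensional flows. The governing number is

$$K=\min\{\sigma^{-1},\nu^{-1/3}\},$$

which in the steady case is the cube root of the Reynolds number. We prove the following.

- For each flow with a *vortex region* (Definition 2.2), every polynomially stable method built from the simple solves needs $cK/\log K$ operations, provided $\nu$ is at least a fixed power of $1/K$. Its parameters may even be tuned to the right-hand side (Theorem 3.1).
- For each flow with a rigidly rotating core, $cK$ solves with preassigned parameters are needed. No stability is assumed, and all other operations are free (Theorem 3.2).
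- In rotation form with $\sigma\ge\nu^{1/3}$, UPSS with explicit parameters attains the order $K$ on every domain. For uniform rotation in a periodic cube this order is attained for all $\sigma$ (Section 5).

The obstruction is the Taylor column of rotating fluids, whose viscous width $\nu^{1/3}$ is classical [14, 21]. A force of wavelength $1/K$ drives a column of unit length along the vortex. We show that the simple solves cannot carry such oscillations out of the support of the data until about $K$ of them have been used. We borrow short-wave expansions from hydrodynamic stability theory [17]. The Ehrenpreis cutoffs and exponentially accurate parametrices come from analytic regularity theory [15, Sections 1.4, 8.4, 8.6].

Section 2 defines the methods and flows. Section 3 proves the lower bounds, and Section 4 applies them to preconditioned GMRES. Section 5 gives the matching upper bounds, and Section 6 concludes.

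## 2. Segregated Iteration Methods

We write $\|\cdot\|$ for the $L^2$ norm, $\|u\|_H^2=\sigma\|u\|^2+\nu\|\nabla u\|^2$, and $v_*=(u_*,p_*)$ for the solution. Also $e=(0,0,1)$. Positive constants $c,C$ never depend on $\sigma$ or $\nu$. Since $S$ is skew on $H_0^1$, the energy estimate and the inf-sup condition [12] give

$$\|u\|_{H^1}+\|p-\bar p\|\le C\nu^{-1}\|\mathcal Av\|,\tag{2.1}$$

where $\bar p$ is the mean of $p$.

**Method 2.1** (A segregated method). Starting from $f$ and $g$, apply finitely many of the following operations to fields already computed, and return $v=(u,p)\in H_0^1\times L^2$.

(a) Form a linear combination of two fields.

(b) Apply $\nabla$, $\operatorname{div}$, $\Delta$ or $S$. On scalar fields, $S$ means $w\cdot\nabla$.

(c) Solve with $L=\alpha-\beta\Delta+\gamma S$ for a scalar or vector field.

(d) Solve with the Stokes operator $L(u,p)=((\alpha-\beta\Delta)u+\nabla p,\operatorname{div}u)$.

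The parameters may change from solve to solve. They satisfy $\operatorname{Re}\alpha\ge0$, $\beta\ge0$, $\gamma\in\mathbb R$ and $(\alpha,\beta)\ne(0,0)$, with $\alpha$ real if $\gamma\ne0$. A *solve* is any linear map $L^{-1}$ such that

$$L^{-1}Ly=y\quad\text{for all }y\in C_c^\infty(\Omega)\text{ of mean zero}.\tag{2.2}$$

Thus any well-posed homogeneous boundary conditions are allowed in the solves. The scalars in (a) may depend on the data in any way, so Krylov acceleration is included.

**Definition 2.1.** Let $s\ge3$ be an integer. A run of Method 2.1 is *$s$-stable* if both conditions below hold.

- All scalars have modulus at most $K^s$, and $|\alpha|+\beta\ge K^{-s}$ in every solve.
- Each field can be assigned a space $H^r$, $H_0^r$ ($0\le r\le s$) or a dual of one, so that every operation has norm at most $K^s$. The data are assigned $L^2$ and the result $H_0^1\times L^2$.

The class contains UPSS with $P=H$ and either $Q=I$ or $Q=B^*H^{-1}B$; in the latter case $Q^{-1}$ is a Stokes solve. It also contains the preconditioners of [9, 13], and PCD, which approximates the inverse Schur complement by $\nu+(\sigma+w\cdot\nabla)(-\Delta)^{-1}$. These methods are stable when $\nu$ and their parameters lie between fixed powers of $K$. BFBt and Uzawa–HSS [22] are segregated too, but for them we claim only Theorem 3.2, which needs no stability.

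Two identities will be used repeatedly. If $Wu=\omega\times u$ and the scalar or operator $m$ commutes with $W$, then $W^3=-|\omega|^2W$ gives

$$(m+\gamma W)(m^2+\gamma^2|\omega|^2-m\gamma W+\gamma^2W^2)=m(m^2+\gamma^2|\omega|^2).\tag{2.3}$$

For the Stokes operator, with $m=\alpha-\beta\Delta$,

$$LL'=m\Delta,\qquad L'(f,g)=(\Delta f-\nabla\operatorname{div}f+m\nabla g,\ m\operatorname{div}f-m^2g).\tag{2.4}$$

**Definition 2.2.** Let $w,\omega$ be analytic in an open set $U\subset\Omega$. Suppose $U$ has analytic coordinates $(\psi,z,\vartheta)$, with $(\psi,z)$ in a rectangle centred at the origin, of one of two types:

(R) $w=0$, $\omega\cdot\nabla=\partial_z$, and $\vartheta$ ranges over an interval centred at $0$;

(C) $\omega=0$, $w\cdot\nabla=\varpi(\psi,z)\partial_\vartheta$ with $\varpi\ne0$, and $\vartheta\in\mathbb R/2\pi\mathbb Z$.

Put $n=\nabla\psi$. Let $\langle\cdot\rangle$ be the identity in case (R) and the $\vartheta$-average in case (C). We call $U$ a *vortex region* if there are real analytic orthonormal fields $e_1,e_2\perp n$ and functions $\pi_1,\pi_2$ such that, throughout $U$,

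$$Se_j=\pi_jn,\qquad\langle V\cdot\nabla z\rangle\ne0,\qquad\text{where }V=\pi_2e_1-\pi_1e_2.\tag{2.5}$$

**Lemma 2.1.** *A vortex region exists in each of the following cases.*

*(i) Near some point, $w=0$ and $\omega$ is analytic and nonzero.*

*(ii) Near a convex closed streamline, $\omega=0$ and $w=F(\Psi,x_3)\,e\times\nabla\Psi(x_1,x_2)$, with $F,\Psi$ analytic.*

*(iii) Near a convex closed streamline off the axis, $\omega=0$ and $w$ is analytic, axisymmetric and swirl-free.*

*Proof.* In case (i), take flow-box coordinates for $\omega$, with $e_1=\omega/|\omega|$ and $e_2=e_1\times n/|n|$. Then $\pi_1=0$, $\pi_2=-|\omega|/|n|$ and $V\cdot\nabla z=-1/|n|$.

In the other cases the nearby streamlines are closed. Up to additive constants, take $(\psi,z)=(\Psi,x_3)$ in (ii), and the Stokes stream function and the azimuthal angle in (iii). Let $\vartheta$ be the travel time from an analytic transversal, normalized to period $2\pi$. Put $e_1=\nabla z/|\nabla z|$ and $e_2=w/|w|$.

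Each streamline lies in a plane that is normal to $e_1$ and contains $n$. Hence $Se_1=0$ and $Se_2=\pi_2n$, where $\pi_2$ is the curvature times a nonvanishing factor. On the convex streamline, $V\cdot\nabla z=\pi_2|\nabla z|$ has one sign and is not identically zero. Its average is therefore nonzero there and nearby. $\square$

Case (ii) includes the Taylor–Green vortex and the standard test wind $(2x_2(1-x_1^2),-2x_1(1-x_2^2),0)$ in the cube $(-1,1)^3$.

## 3. Convergence Results

We first construct Taylor columns in an arbitrary vortex region $U$. Throughout, $K\ge1$.

**Lemma 3.1.** *Fix $s$ and a compact subset of $U$. There is a field*

$$\varphi=(u_\varphi,p_\varphi)=\operatorname{Re}\Big\{e^{iK\psi}\sum_{l=0}^{s+1}K^{-l}\big(a_l,\,q_l/K\big)\Big\}$$

*with $|\mathcal A\varphi|\le CK^{-s-1}$ and $|a_0|\ge c$ on that set. The amplitudes are holomorphic and bounded on a complex neighbourhood of it, uniformly in $\sigma,\nu$. The same holds with the formal adjoint $\mathcal A^*$ in place of $\mathcal A$.*

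*Proof.* Put $\sigma'=\sigma K$ and $\nu'=\nu K^3$, both in $[0,1]$. Since $w\cdot n=0$, it suffices to solve

$$Sa_l+inq_l=F_l,\qquad in\cdot a_l=G_l,\qquad 0\le l\le s+1,\tag{3.1}$$

where amplitudes of negative index vanish, $G_l=-\operatorname{div}a_{l-1}$, and

$$F_l=-(\sigma'+\nu'|n|^2)a_{l-1}-\nabla q_{l-1}+i\nu'(2n\cdot\nabla+\Delta\psi)a_{l-2}+\nu'\Delta a_{l-3}.$$

By (2.5), $e_j\cdot Sa=w\cdot\nabla(a\cdot e_j)-\pi_j\,n\cdot a$. The second equation of (3.1) fixes $n\cdot a_l$, and the normal component of the first fixes $q_l$. What remains is

$$w\cdot\nabla(a_l\cdot e_j)=e_j\cdot F_l-i\pi_jG_l,\qquad j=1,2.$$

Thus (3.1) has an analytic solution exactly when

$$\langle e_j\cdot F_l-i\pi_jG_l\rangle=0,\qquad j=1,2.\tag{3.2}$$

To any solution we may add $c_1(e_1,i\pi_1)+c_2(e_2,i\pi_2)$, where $w\cdot\nabla c_j=0$.

We use this freedom to satisfy (3.2) at level $l+1$. There the terms containing derivatives of the $c_j$ are $-i\langle V\cdot\nabla c_2\rangle$ for $j=1$ and $i\langle V\cdot\nabla c_1\rangle$ for $j=2$. In case (R), (2.5) gives $\omega\times V=0$. In case (C), $c_j=c_j(\psi,z)$ and $V\cdot\nabla\psi=0$. In both cases, therefore,

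$$\langle V\cdot\nabla c_j\rangle=\langle V\cdot\nabla z\rangle\,\partial_zc_j.$$

So (3.2) at level $l+1$ is a nonsingular linear system of ordinary differential equations in $z$ for $(c_1,c_2)$, and we can proceed by induction.

For $l=0$ this system is homogeneous. The initial value $(1,0)$ at $z=0$ then gives an amplitude $a_0$ that vanishes nowhere. All amplitudes can be chosen jointly analytic in the coordinates and in $(\sigma',\nu')$, so compactness gives the uniform bounds. For $\mathcal A^*$, replace $S$ by $-S$ and reverse the sign of the pressure. $\square$

Next we show that the operations of Method 2.1 act almost locally on oscillatory fields. Let $\Sigma\subset U$ be compact, and in case (C) a union of streamlines. Fix a small $\theta>0$ and put $N=\lfloor\theta^2K/3\rfloor$. For smooth $a$ supported in $\Sigma$, define

$$[a]_r=\max_{|\mu|\le r}(\theta K)^{-|\mu|}\|\partial^\mu a\|_\infty,\qquad 0\le r\le3N.$$

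Derivatives are taken in $(\psi,z,\vartheta)$ and act on Cartesian components. A *packet of size $\Theta$* is a field

$$e^{iK\psi}\sum_{j=0}^Na_j,\qquad \operatorname{supp}a_j\subset\Sigma,\qquad[a_j]_{3N-2j}\le2^{-j}\Theta,$$

with smooth $a_j$. We write $F\simeq F'$ if, for each fixed $\ell$ and all large $K$, $\|F-F'\|_{C^\ell}\le K^{C_\ell}2^{-N}\Theta$.

**Lemma 3.2.** *Let $\theta$ be small enough, depending on the flow and $\Sigma$. Let $K$ be large and let $F$ be a packet of size $\Theta$.*

*(i) For each operator $D$ in (b), there is a packet $y$ of size $K^C\Theta$ with $DF\simeq y$.*

*(ii) For each $L$ in (c) or (d), with parameters as in Definition 2.1, there is a packet $y$ of size $K^C\Theta$ with $Ly\simeq F$.*

*The estimates are uniform in these parameters.*

*Proof.* Let $\chi$ be holomorphic and bounded by $1$ on a fixed complex neighbourhood of $\Sigma$. Cauchy's estimates give $|\partial^{\mu'}\chi|\le\mu'!\,R^{-|\mu'|}$ on $\Sigma$ for some $R>0$. For $|\mu|\le r\le3N$ we also have $\binom{\mu}{\mu'}\mu'!\le(\theta^2K)^{|\mu'|}$. The Leibniz rule yields

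$$(\theta K)^{-|\mu|}\,|\partial^\mu(\chi a)-\chi\partial^\mu a|\le[a]_r\sum_{\mu'\ne0}(\theta/R)^{|\mu'|}\le C\theta[a]_r.\tag{3.3}$$

In particular $[\chi a]_r\le C[a]_r$. Clearly $[\partial a]_{r-1}\le\theta K[a]_r$.

For (i), put $\tilde D=e^{-iK\psi}De^{iK\psi}$, so that $[\tilde Da]_{r-2}\le CK^2[a]_r$. Take $y_0=0$ and $y_{j+1}=\tilde Da_j$ for $j<N$. The omitted term satisfies $e^{iK\psi}\tilde Da_N\simeq0$.

For $L$ in (c), write $e^{-iK\psi}Le^{iK\psi}=L_0+L_1$, where

$$L_0=m+\gamma S,\qquad m=\alpha+\beta K^2\,n\cdot n,\qquad L_1=-\beta(2iKn\cdot\nabla+iK\Delta\psi+\Delta).$$

Let $\lambda=|\alpha|+\beta K^2\ge K^{-s}$. We claim that $L_0^{-1}$ preserves support in $\Sigma$, and that

$$[L_1a]_{r-2}\le C_0\theta\lambda[a]_r,\qquad[L_0^{-1}a]_r\le C_0\lambda^{-1}[a]_r,\tag{3.4}$$

with $C_0$ independent of $\theta$. The first bound follows from (3.3) once $\theta K\ge1$. For the second there are three cases.

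If $\gamma S=0$, then $|m|\ge c\lambda$ on a fixed complex neighbourhood of $\Sigma$, because $\operatorname{Re}\alpha\ge0$. Apply (3.3) to $\lambda/m$.

For vector fields in case (R) with $\gamma\ne0$, we have $\alpha\ge0$. On a small fixed complex neighbourhood, both $m$ and $\omega\cdot\omega$ have arguments of modulus at most $\pi/12$. Hence $|m^2+\gamma^2\omega\cdot\omega|\ge c(\lambda^2+\gamma^2)$. By (2.3), the matrix $\lambda L_0^{-1}$ is holomorphic and bounded, and (3.3) applies.

In case (C) with $\gamma\ne0$, the equation $L_0y=a$ is, componentwise,

$$\gamma\partial_\vartheta y+(m/\varpi)y=a/\varpi.$$

The coefficient $m/\varpi$ is real, of one sign, and of modulus at least $c\lambda$. There is thus a unique periodic solution, which is smooth and supported in $\Sigma$. Evaluating at a maximum of $|y|$ gives $\|y\|_\infty\le C\lambda^{-1}\|a\|_\infty$. Applying this to the differentiated equation and using (3.3) gives $[y]_r\le C\lambda^{-1}[a]_r+C\theta[y]_r$. For small $\theta$ this proves (3.4).

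Now put $y_{-1}=0$ and $y_j=L_0^{-1}(a_j-L_1y_{j-1})$. If $4C_0^2\theta\le1$, induction gives

$$[y_j]_{3N-2j}\le2C_0\lambda^{-1}2^{-j}\Theta.$$

The resulting packet satisfies $Ly-F=e^{iK\psi}L_1y_N\simeq0$.

For $L$ in (d), use case (c) twice to find a packet $y'$ with $(\alpha-\beta\Delta)\Delta y'\simeq F$. By (i) there is a packet $y\simeq L'y'$, and (2.4) gives $Ly\simeq F$. $\square$

Taking $L=-\Delta$ shows in particular that the mean of a packet has modulus at most $K^C2^{-N}\Theta$.

**Lemma 3.3.** *Suppose $b$ differs by at most $K^C2^{-N}$ in $L^2$ from the real part of a packet of size $K^C$. There is $c>0$ such that, for large $K$, the result of every $s$-stable run with at most $cK/\log K$ operations has $H^1\times L^2$ norm at most $e^{-cK}$ on $\Omega\setminus\Sigma$.*

*Proof.* Freeze the scalars and solves of the given run, so that it becomes a linear map. Lemma 3.2 also holds for the phase $-\psi$, so it suffices to follow one packet and one small error.

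Suppose a solve is applied to a packet $F$ of size $\Theta$. Choose packets $y,y'$ with $Ly\simeq F$ and $\Delta y'\simeq y$. Since $\Delta y'$ has mean zero, (2.2) gives

$$L^{-1}F=\Delta y'+L^{-1}(F-L\Delta y').$$

By stability, $L^{-1}F$ differs from $y$ by at most $K^C2^{-N}\Theta$ in its assigned norm. Operations (a) and (b) also produce a packet and such an error. Earlier errors grow by at most $K^s$ per operation.

After $k$ operations, every field is therefore a packet of size $K^{C(k+1)}$ plus an error of norm at most $K^{C(k+1)}2^{-N}$. Packets vanish outside $\Sigma$, and $N$ is proportional to $K$. $\square$

These lemmas give the main result.

**Theorem 3.1.** *Suppose the flow has a vortex region, and fix $s\ge3$ and $\varepsilon\in(0,1)$. There are $c,K_0>0$ with the following property. Whenever $K\ge K_0$ and $\nu\ge K^{-s}$, there are nonzero smooth real right-hand sides $b_1,b_2$ such that every $s$-stable run of Method 2.1 with at most $cK/\log K$ operations satisfies*

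$$\|u_*-u\|_H\ge(1-\varepsilon)\|u_*\|_H>0\qquad\text{if }b=b_1,\tag{3.5}$$

$$\|b-\mathcal Av\|\ge(1-\varepsilon)\|b\|\qquad\text{if }b=b_2.\tag{3.6}$$

*The right-hand sides do not depend on the method. For steady problems the condition $\nu\ge K^{-s}$ holds automatically.*

*Proof.* Let $\Sigma(r)$ be the closed coordinate ball of radius $r$ in case (R), and the set $\psi^2+z^2\le r^2$ in case (C). Fix $r$ with $\Sigma(2r)\subset U$. For small $\delta>0$ put $\Sigma_j=\Sigma(r+j\delta)$, $j=0,1,2$.

Take a smooth cutoff equal to $1$ on $\Sigma(r+\delta/3)$ and supported in $\Sigma(r+2\delta/3)$. Convolve it $3N$ times with a mollifier of radius $\delta/(12N)$, using only the variables $(\psi,z)$ in case (C). The result $\zeta$ takes values in $[0,1]$, equals $1$ near $\Sigma_0$, and is supported in $\Sigma_1$. Placing at most one derivative on each mollifier gives

$$|\partial^{\mu+\mu'}\zeta|\le C_\delta(CN/\delta)^{|\mu|},\qquad|\mu|\le3N,\quad|\mu'|\le2.$$

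Choose $\theta$ so small that $CN/\delta\le\theta K$. Then $[\partial^{\mu'}\zeta]_{3N}\le C_\delta$.

*Proof of (3.5).* Let $\varphi$ be given by Lemma 3.1 on $\Sigma(2r)$. By (3.3), the field $\mathcal A(\zeta\varphi)-\zeta\mathcal A\varphi$ is the real part of a packet of size $K^C$, supported in the shell $\overline{\Sigma_1\setminus\Sigma_0}$. Let $b_1$ be this field with the exponentially small mean of its second component removed. By (2.1) and $\nu\ge K^{-s}$,

$$\|u_*-\zeta u_\varphi\|_{H^1}\le C/K.$$

Averaging out the oscillation gives

$$K\int_{\Sigma_0}\big(\sigma|u_\varphi|^2+\nu|\nabla u_\varphi|^2\big)=\frac12\int_{\Sigma_0}(\sigma'+\nu'|n|^2)|a_0|^2+o(1)\ge c,$$

because $\max\{\sigma',\nu'\}=1$. The corresponding integral of $\zeta u_\varphi$ over $\Omega\setminus\Sigma_0$ is at most $C\delta+o(1)$. Thus $\Sigma_0$ carries a fraction at least $1-C\delta-o(1)$ of $\|u_*\|_H^2$. By Lemma 3.3, applied to the shell, the computed $u$ is exponentially small in the interior of $\Sigma_0$. Taking $\delta$ small and then $K$ large proves (3.5).

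*Proof of (3.6).* Now let $\varphi$ be the field of Lemma 3.1 for $\mathcal A^*$. Put $b_2=(\zeta u_\varphi,0)$ and $I=\int_{\Sigma_0}|u_\varphi|^2\ge c$. By Lemma 3.3, $v$ is exponentially small outside $\Sigma_1$.

We may assume $\|b_2-\mathcal Av\|\le\|b_2\|$. Then (2.1) gives $\|v\|\le CK^s$; the mean of $p$ is controlled because $p$ is small outside $\Sigma_1$. Let $\tilde\zeta$ be a fixed cutoff with values in $[0,1]$, equal to $1$ near $\Sigma_1$ and supported in $\Sigma_2$. Splitting the integral at $\partial\Sigma_1$, we get

$$|(\mathcal Av,\tilde\zeta\varphi)|=|(v,\mathcal A^*(\tilde\zeta\varphi))|\le CK^sK^{-s-1}+K^Ce^{-cK}=o(1).$$

Hence $|(b_2-\mathcal Av,\tilde\zeta\varphi)|\ge I-o(1)$. Since $p_\varphi=O(1/K)$, both $\|b_2\|^2$ and $\|\tilde\zeta\varphi\|^2$ are at most $I+C\delta+o(1)$. The Cauchy–Schwarz inequality gives (3.6). $\square$

For rigid rotation we can remove both the logarithm and the stability assumption. Let $Ju=e\times u$ and $z=x_3$. The flow has a *rigid core* if, in suitable units, $\Omega$ contains the unit ball and there

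$$w=\varrho Jx,\qquad\omega=(1-\varrho)e\qquad\text{for some }\varrho\in\mathbb R.$$

In the core, $S=J$ on axisymmetric vector fields and $S=0$ on axisymmetric scalars.

**Lemma 3.4.** *Let $\mathcal X$ consist of the smooth axisymmetric fields supported in a given compact subset of the core. For every list of $k$ solves there is a real polynomial $D\ne0$ of degree at most $6k$ with the following property. If $f,g\in\Delta D(\Delta)\mathcal X$, then every method using each entry of the list at most once computes only fields in $\mathcal X$.*

*Proof.* Operations (a) and (b) preserve $\mathcal X$ and commute with $\Delta$ there. Let $m=\alpha-\beta\Delta$. By (2.3) and (2.4), for each solve there is a constant-coefficient differential operator $L'$ preserving $\mathcal X$ such that $LL'=d(\Delta)$. Here $d(\Delta)$ is $m$, $m(m^2+\gamma^2)$ or $m\Delta$, so $d\ne0$ and $\deg d\le3$. By (2.2), for any polynomial $D_1$,

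$$L^{-1}\Delta D_1(\Delta)d(\Delta)F=\Delta D_1(\Delta)L'F,\qquad F\in\mathcal X.$$

Each solve therefore consumes only its own factor $d$. Let $D$ be the product of all these factors and their complex conjugates. $\square$

**Lemma 3.5.** *Let $D\ne0$ be a real polynomial of degree at most $6k$, let $\rho>0$, and put $\eta=\rho/(6k+1)$. There is a smooth real radial $\phi_0$, supported in $|x|\le\rho$, such that $\phi=\Delta D(\Delta)\phi_0\ne0$ and the numbers*

$$M_j=\Big(\frac1{2\pi}\int_0^\infty r^{2j+1}|\hat\phi(r)|^2\,dr\Big)^{1/2}$$

*satisfy $M_{j+1}\le C\eta^{-1}M_j$ for $1\le j\le4$, with an absolute constant $C$.*

*Proof.* Fix a smooth radial $\chi\ge0$ of integral $1$, supported in $|x|\le1/10$. Then $\hat\chi\ge\cos(2\pi/5)>0$ on $[0,4\pi]$. Write $D(-r^2)$ as a constant times $\prod_i(r^2-r_i^2)$, and define

$$Y(t)=\prod_i(\cos t-\cos\eta r_i),\qquad\hat\phi(r)=r^2\,Y(\eta r)\,\hat\chi(\eta r).$$

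The function $Y$ is real because $D$ is. By finite propagation speed for the wave equation, $\cos(t|\xi|)$ is the Fourier transform of a distribution supported in $|x|\le t$. Moreover,

$$\frac{\cos\eta r-\cos\eta r_i}{r^2-r_i^2}=-\int_0^\eta\frac{\sin r_i(\eta-t)}{r_i}\cos(tr)\,dt,$$

with the limiting kernel if $r_i=0$. Each such factor enlarges the support by at most $\eta$, which gives $\phi_0$.

Since $Y$ is periodic,

$$2\pi\eta^{2j+6}M_j^2=\int_0^{2\pi}Y(t)^2\sum_{l\ge0}(t+2\pi l)^{2j+5}\hat\chi(t+2\pi l)^2\,dt.$$

The sum is bounded above by a constant depending only on $j$. Its term $l=1$ is bounded below by a positive constant. Comparing $j$ with $j+1$ finishes the proof. $\square$

**Theorem 3.2.** *Suppose the flow has a rigid core, and let a list of $k\ge1$ solves be given, repetitions allowed. There is a real $f\in C_c^\infty(\Omega)$ with the following property for $b=(f,0)$. Every segregated method that uses each entry at most once, and any number of operations (a) and (b), satisfies*

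$$\|u_*-u\|_H\ge\big(1-C\sqrt{k/K}\big)\|u_*\|_H,\qquad u_*\ne0,$$

*where $C$ is an absolute constant.*

*Proof.* Put $\rho=\sqrt{k/K}$. By enlarging $C$, we may assume that $\rho$ is below a small absolute constant. Take $D$ and $\phi$ from Lemmas 3.4 and 3.5. For a function $F$ on the line, write $(\phi\star F)(x)=\int\phi(x-te)F(t)\,dt$. Define

$$\Lambda(t)=(1/2-|t|)_+,\qquad\Psi=\phi\star\Lambda,\qquad f=-\Psi_{zz}\,e.$$

Then $f=-[\phi(x+e/2)-2\phi(x)+\phi(x-e/2)]e$. By Lemma 3.4, the computed $u$ is supported in the three balls of radius $\rho$ centred at $0$ and $\pm e/2$.

To approximate $u_*$, let $TF=\nabla F\times e$ and put

$$u_1=T\Psi_z,\qquad u_2=\operatorname{curl}TH\Psi.$$

Both fields are axisymmetric, divergence-free and supported in the core. The identities $JTF=\nabla F-F_ze$ and $J\operatorname{curl}TF=-TF_z$ give

$$A(u_1+u_2)-\nabla\Psi_z=f+Hu_2.$$

Subtracting (1.1) and testing with $u_1+u_2-u_*$ shows that $\|u_1+u_2-u_*\|_H\le\|u_2\|_H$. Hence

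$$\|u_1-u_*\|_H\le2\|u_2\|_H.\tag{3.7}$$

For axisymmetric integrands, $d\xi=2\pi r\,dr\,d\xi_3$ with $r=|\xi|$ and $|\xi_3|\le r$. Plancherel's theorem therefore gives

$$\|(-\Delta)^{j/2}(\phi\star F)\|\le M_j\|F\|_{L^2(\mathbb R)}.$$

Put $E^2=\sigma M_1^2+\nu M_2^2$. We have $\|\Lambda\|\le\|\Lambda'\|=1$ and $1/(K\eta)\le7\rho$, so Lemma 3.5 yields

$$\|u_1\|_H\le E,\qquad\|u_2\|_H\le C(\sigma\eta^{-1}+\nu\eta^{-3})E\le C\rho E.\tag{3.8}$$

On the slabs $\rho<|z|<1/2-\rho$, we have $u=0$ and $u_1=\pm T\Phi$, where $\Phi=\int\phi\,dz$. The planar Fourier transform of $\Phi$ is $\hat\phi(|\xi|)$. Thus the squared energy norm of $u_1$ on these slabs is exactly $(1-4\rho)E^2$. By (3.7) and (3.8),

$$\|u_*-u\|_H\ge(1-C\rho)E,\qquad 0<\|u_*\|_H\le(1+C\rho)E.\qquad\square$$

## 4. Preconditioning Properties

The stability assumption places no extra restriction on the coefficients chosen by GMRES, and Theorem 3.1 persists on fine meshes.

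Let $X=H_0^1\times L_0^2$ and $\mathcal T=\mathcal M^{-1}\mathcal A$ for a linear preconditioner $\mathcal M^{-1}$. Assume that each step

$$v\mapsto v+t\mathcal M^{-1}(b-\mathcal Av),\qquad|t|\le K^s,\tag{4.1}$$

maps $X$ to $X$ by at most $s$ operations, which are $s$-stable. Let $\mathcal T_h$ and $v_{*,h}$ be the discrete preconditioned operator and solution in a subspace $X_h\subset X$. Suppose GMRES starts from zero and minimizes $\|\mathcal T_h(v_{*,h}-v)\|_h$ in an inner-product norm, and that

$$\|\mathcal T_h^{-1}\|_h\le K^s,\qquad\mathcal T_h^jv_{*,h}\to\mathcal T^jv_*\ \text{ in }X\text{ as }h\to0,\quad j\ge0.\tag{4.2}$$

**Theorem 4.1.** *Under these assumptions and those of Theorem 3.1, the $k$-th GMRES iterate for $b=b_1$ satisfies*

$$\liminf_{h\to0}\frac{\|u_{*,h}-u_{k,h}\|_H}{\|u_{*,h}\|_H}\ge1-\varepsilon\qquad\text{for }k\le\frac{cK}{s\log K}.$$

*Proof.* Choose a minimizing polynomial of least degree and write it as $\prod_{i=1}^k(1-t_i\lambda)$, allowing $t_i=0$. If $t_i\ne0$, then

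$$y=\prod_{j\ne i}(I-t_j\mathcal T_h)\,\mathcal T_hv_{*,h}$$

is nonzero, and $t_i$ minimizes $\|y-t\mathcal T_hy\|_h$. Hence $|t_i|\le\|y\|_h/\|\mathcal T_hy\|_h\le K^s$.

Every sequence $h\to0$ thus has a subsequence along which all $t_i$ converge. By (4.2), the iterates then converge to the result of $k$ steps (4.1). Now apply (3.5). $\square$

For the UPSS preconditioners of Section 2, with $\alpha,\tau$ between fixed powers of $K$, (4.2) holds in the norm of $X$ for a suitable $s$. It suffices to use conforming, asymptotically dense, uniformly inf-sup stable finite elements, by standard Galerkin theory [12].

**Remark 4.1.** The theorems indicate what a stable solver must use to be robust on these flows: some operation outside Method 2.1. Examples of such operations are solves that couple $S$ with the constraint [3, 4, 11], anisotropic pressure operators built from the vorticity [19], and coarse-grid corrections. We make no claim against those methods.

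## 5. Examples Attaining the Bounds

We first consider the regime $K=1/\sigma$. The relation $\tau=2\alpha$ used below also holds in every experimentally tuned UPSS row of [7, Table 5]. It turns (1.2) into a Peaceman–Rachford iteration, and the proof is the usual contraction argument for that method [18].

**Theorem 5.1.** *Let $w=0$ and $\sigma>0$. In (1.2), take*

$$P=H,\qquad Q=B^*H^{-1}B,\qquad\alpha=\sqrt{1+\|\omega\|_\infty^2/\sigma^2},\qquad\tau=2\alpha,$$

*with $u_0=0$ and $p_0=Q^{-1}B^*H^{-1}f$. Then*

$$\big\|u_*-\tfrac12(u_k+u_{k+1})\big\|_H\le2e^{-k/\alpha}\|u_*\|_H.$$

*Proof.* We work in the $H$-inner product. The operator $H^{-1}S$ is skew, with norm at most $\sqrt{\alpha^2-1}$. Thus $G=H^{-1}A$ and $Z=(\alpha+G)^{-1}(\alpha-G)$ satisfy

$$\|G\|_H\le\alpha,\qquad\|Z\|_H^2\le\frac{\alpha-1}{\alpha+1}\le e^{-2/\alpha}.$$

The operator $\Pi=H^{-1}BQ^{-1}B^*$ is an orthogonal projector. Put $d_k=u_k-u_*$ and $y_k=\alpha^{-1}H^{-1}B(p_k-p_*)$, so that $\Pi y_k=y_k$. The iteration becomes

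$$d_{k+1}+y_k=Z(d_k-y_k),\qquad y_{k+1}=y_k+2\Pi d_{k+1}.$$

It follows that

$$d_{k+1}-y_{k+1}=(I-2\Pi)Z(d_k-y_k),\qquad d_k+d_{k+1}=(I+Z)(d_k-y_k).$$

The operator $I-2\Pi$ is an isometry. Finally $y_0=\alpha^{-1}\Pi Gu_*$, so $\|d_0-y_0\|_H\le2\|u_*\|_H$. $\square$

Combining this with Theorems 3.1 and 3.2 gives the following.

**Corollary 5.1.** *Let $w=0$ and $\sigma\ge\nu^{1/3}$. The UPSS method of Theorem 5.1 halves the energy error in $O(K)$ operations. As $K\to\infty$, this is optimal in two senses.*

*(i) If $\omega$ is analytic and nonzero near some point and $\nu\ge K^{-s}$, it is optimal up to a factor $O(\log K)$ among $s$-stable segregated methods.*

*(ii) If the flow has a rigid core, it is optimal up to a constant factor among all segregated methods with preassigned solves.*

For the regime $K=\nu^{-1/3}$, take the periodic cube $(\mathbb R/2\pi\mathbb Z)^3$ with fields of mean zero, and let $w=0$, $\omega=e$, $g=0$. The proofs of Theorems 3.2 and 5.1 apply unchanged. We add imaginary shifts to the Stokes iteration of [13]:

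$$v_j=v_{j-1}+\begin{pmatrix}H+it_j&B\\-B^*&0\end{pmatrix}^{-1}(b-\mathcal Av_{j-1}),\qquad v_0=0.\tag{5.1}$$

**Theorem 5.2.** *Let $\ell$ be odd and $k=3\ell-2$. Take for $t_1,\dots,t_k$ the number $0$ once and each nonzero root of the Chebyshev polynomial $T_\ell$ three times. Then, in this periodic problem,*

$$\|u_*-u_k\|_H\le(\nu\ell^3)^{-1}\|u_*\|_H.$$

*Consequently, the least number of preassigned solves with which a segregated method halves the error for every $f$ lies between $cK$ and $CK$, for all $\sigma$ and $\nu$.*

*Proof.* The velocity error is divergence-free, so its Fourier coefficient at $\xi\in\mathbb Z^3\setminus\{0\}$ lies in $\xi^\perp$. The compression of $J$ to this plane is skew, with eigenvalues $it$, where $t=\pm\xi_3/|\xi|$. On each eigenvector, step $j$ multiplies the error by

$$\frac{i(t_j-t)}{\sigma+\nu|\xi|^2+it_j}.$$

If $\xi_3=0$, the step with $t_j=0$ annihilates the error. Otherwise, since $|T_\ell'(0)|=\ell$, the product of the factors has modulus at most

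$$\frac{|t|}{\nu|\xi|^2}\left|\frac{T_\ell(t)}{\ell t}\right|^3\le\frac1{\nu\ell^3\xi_3^2}\le\frac1{\nu\ell^3}.$$

Thus $O(\nu^{-1/3})$ solves halve the error. If $\sigma>0$, so do $O(1/\sigma)$ solves, by Theorem 5.1. Theorem 3.2 supplies the lower bound. $\square$

## 6. Conclusion

On a fixed three-dimensional flow with a vortex region, no stable segregated method is robust in the viscosity. In the steady case its worst-case cost is at least $c\,\nu^{-1/3}/\log(1/\nu)$, whatever parameters, auxiliary boundary conditions or Krylov acceleration it uses. For rigid cores the logarithm disappears, and the periodic example shows that the exponent $1/3$ is exact there. In rotation form with $\Delta t\le\nu^{-1/3}$, UPSS with explicit parameters is optimal in the sense of Corollary 5.1.

The bounds are asymptotic, and the difficult right-hand sides depend on $\sigma$ and $\nu$. We have not proved a matching steady upper bound with no-slip walls. The argument also does not cover two-dimensional problems or convective winds without closed streamlines.
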